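\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Gradient Descent for Mixed Strategy Nash Equilibrium:\\
A Corrected Convergence Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed strategy Nash equilibria of a continuous game can be sought by gradient
descent on a regret functional of pushforward maps. The main theorem of Dou,
Yan, Wang and Deng (2019) asserts that this method converges sublinearly to a
stationary Nash point. As printed, the theorem is false, even for convex games
with a unique equilibrium. What its proof supports is an $O(1/K)$ bound on the
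smallest squared gradient of an averaged regret. In this paper, we prove that
bound by using one elementary inequality twice. We obtain the same constant,
allow both step sizes to be twice as large, and use no second derivatives.
Counterexamples show that both the conclusion and the functional in the printed
theorem have to be changed. We recover convergence to a stationary Nash point
under gradient domination, and in every quadratic game that has such a point.
\end{abstract}

\section{Introduction}

Nash equilibrium \citep{nash} describes play from which no participant wants to
deviate alone. With continuous actions, a mixed equilibrium is an
infinite-dimensional object. \citet{dou} represent each mixed strategy as the
image of uniform noise under a map, and run gradient descent on a functional $V$
of these maps, called the local regret or MC-GNI function. Their main result
(Theorem~5 there) states that the iterates converge sublinearly to a stationary
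Nash point if the local radius satisfies $\lambda\leqslant1/L_f$ and the step
size satisfies $\rho<1/L_G$. Here $L_f$ and $L_G$ are Lipschitz constants for the
gradients of the costs and of the pure strategy regret $G$.

However, this statement cannot be proved as it stands, for two reasons. First,
its proof ends with a bound on the gradient of the regret, their inequality~(15),
and this gradient can vanish far from every stationary Nash point. Second, the
proof identifies $V$ with the expectation $W$ of $G$, and the two functionals
differ. We therefore do not prove the printed statement. We disprove it, and we
prove their inequality~(15) in full for $W$, the functional to which their
calculation applies.

Our proof rests on the observation that $G$ is itself a sum of decreases produced
by gradient steps. Hence ``the regret is nonnegative'' and ``the algorithm lowers
the regret'' are two instances of one inequality, which comes from
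differentiating along a line. The earlier argument proves a Taylor estimate,
computes the variations of the expected costs, derives a two-sided bound on $V$,
and then expands again under the expectation. Ours needs only the inequality just
mentioned and the fact that sampling is an isometry. The whole proof consists of
Lemmas~\ref{lem:lift} and~\ref{lem:step} and the paragraph after
Theorem~\ref{thm:main}.

Finally, we examine four families of games, none of which is needed for that
proof. Two show that the corrections are necessary. The other two give guarantees
for descent on $V$ itself.

\section{Background and Problem Description}

Measuring the distance from equilibrium by the total gain from unilateral
deviations goes back to \citet{ni}. The closest work to \citet{dou} is
\citet{rcj}, which introduces $G$ and treats pure strategies. It proves
$G\geqslant0$ by a Taylor expansion with Hessians, and then telescopes a descent
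inequality. Its Theorem~2 concludes stationarity for $G$ only, and reaches a
stationary Nash point under an additional Polyak--{\L}ojasiewicz inequality. It
also observes that $G$ is convex in quadratic games. Our Theorems~\ref{thm:pl}
and~\ref{thm:quad} carry these two ideas over to mixed strategies.

The descent inequality, the telescoping sum and the use of gradient domination
in Hilbert space are classical \citep{polyak}. Studying a functional of measures
through square integrable maps is also standard. It is usually associated with
P.-L.~Lions; see \citet{bonet} for its use in descent methods. We claim none of
these tools as new. The simplification lies in removing the other steps from an
argument that was already fairly short. We have not seen the two counterexamples
elsewhere.

\subsection{Continuous Game Nash Equilibrium}

Call a real function on a Hilbert space \emph{$L$-smooth} if it is differentiable
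with $L$-Lipschitz gradient. Player $i\in[N]$ chooses $x_i\in\R^{n_i}$ and pays
$f_i(\x)$, where $\x=(x_i,\x_{-i})\in\R^n$ and $n=\sum_in_i$. Throughout, every
$f_i$ is $L_f$-smooth. A profile of independent mixed strategies is a Nash
equilibrium (NE) if no player can lower their expected cost by changing only
their own strategy. We consider strategies with finite second moments, so that
expected costs are finite.

\subsection{Gradient-based Nikaido-Isoda (GNI) Function}

For a radius $\lambda>0$, the GNI function adds up what each player saves by one
gradient step:
\begin{equation}\label{eq:G}
G(\x)=\sum_{i=1}^N\big[f_i(\x)-f_i(x_i-\lambda\nabla_if_i(\x),\x_{-i})\big].
\end{equation}
It is denoted by $G_V$ in \citet{dou}.

\section{(MC-GNI) Two Extensions of the GNI Function to Mixed Strategies}

Let $\omega_1,\dots,\omega_N$ be independent and uniform on $[0,1]^d$. Player $i$
plays $g_i(\omega_i)$, where $g_i\in H_i=L^2([0,1]^d;\R^{n_i})$. A profile $\g$
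is thus a point of $H=\bigoplus_iH_i$. We write $|\cdot|$ for Euclidean norms,
$\|\cdot\|$ for $L^2$ norms, $\delta$ for the gradient in $H$, and $\delta_i$ for
its $i$-th component. The sampling map
\[
J\g=(g_1(\omega_1),\dots,g_N(\omega_N))
\]
is a linear isometry from $H$ into $L^2([0,1]^{Nd};\R^n)$, since
$\E|J\g|^2=\sum_i\|g_i\|^2$. As a result, taking expectations preserves
smoothness.

\begin{Lemma}\label{lem:lift}
If $\varphi:\R^n\to\R$ is $L$-smooth, then $\g\mapsto\E\,\varphi(J\g)$ is
$L$-smooth on $H$, with gradient $J^*\nabla\varphi(J\g)$.
\end{Lemma}
\begin{proof}
The mean value theorem gives
$|\varphi(x+u)-\varphi(x)-\nabla\varphi(x)\cdot u|\leqslant L|u|^2$, so the
expectation is finite. Taking expectations with $x=J\g$ and $u=J\h$ identifies
the gradient. It is $L$-Lipschitz because $J$ and its adjoint $J^*$ have norm
one.
\end{proof}

In particular, the expected costs $F_i(\g)=\E f_i(J\g)$ are $L_f$-smooth. Since
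$(J^*u)_i=\E[u_i\mid\omega_i]$, we have
$\delta_iF_i(\g)=\E[\nabla_if_i(J\g)\mid\omega_i]$. A profile is a
\emph{stationary Nash point} (SNP) if $\delta_iF_i(\g)=0$ for all $i$. Every NE
is an SNP. The converse holds if each $f_i$ is convex in $x_i$, because $F_i$ is
then convex in $g_i$.

There are two ways to extend \eqref{eq:G} to $H$:
\[
V(\g)=\sum_{i=1}^N\big[F_i(\g)-F_i(g_i-\lambda\delta_iF_i(\g),\g_{-i})\big],
\qquad
W(\g)=\E\,G(J\g).
\]
\citet{dou} define the local regret as $V$, and use $W$ in its place in their
Section~4.2. In $W$, a player sees the opponents' realized actions before
deviating; in $V$, the player does not. For example, in the scalar game
$f_1=x_1x_2=-f_2$,
\[
V(\g)=\lambda\big[(\E g_1)^2+(\E g_2)^2\big],
\qquad
W(\g)=\lambda\big[\E g_1^2+\E g_2^2\big].
\]
So $W$ can be positive at a mixed equilibrium, and we keep the two functionals
apart.

\section{Theoretical Analysis of MC-GNI}

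\subsection{One Gradient Step and Stationary Nash Points}

We first estimate how much a gradient step saves.

\begin{Lemma}\label{lem:step}
Let $\Phi$ be $L$-smooth on a Hilbert space, $v=\nabla\Phi(x)$ and
$t\geqslant0$. Then
\[
t\Big(1-\frac{Lt}{2}\Big)\|v\|^2\leqslant\Phi(x)-\Phi(x-tv)
\leqslant t\Big(1+\frac{Lt}{2}\Big)\|v\|^2 .
\]
\end{Lemma}
\begin{proof}
The derivative of $s\mapsto-\Phi(x-sv)$ is $\langle\nabla\Phi(x-sv),v\rangle$,
which is within $Ls\|v\|^2$ of $\|v\|^2$. Integrate over $[0,t]$.
\end{proof}

This already contains Theorem~3 of \citet{dou}. We record it to explain what the
zeros of the regret mean; the proof of the rate does not use it.

\begin{Theorem}\label{thm:zeros}
Let $0<\lambda\leqslant1/L_f$, and let $V_i$ be the $i$-th summand of $V$. Then
\[
\frac\lambda2\|\delta_iF_i\|^2\leqslant V_i\leqslant
\frac{3\lambda}2\|\delta_iF_i\|^2,
\qquad
\frac\lambda2\sum_i\|\delta_iF_i\|^2\leqslant W .
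\]
Hence the zeros of $V$ are exactly the SNPs, and every zero of $W$ is an SNP.
\end{Theorem}
\begin{proof}
For $V_i$, apply Lemma~\ref{lem:step} to $F_i(\cdot,\g_{-i})$. For $W$, apply it
to $f_i(\cdot,\x_{-i})$ and use Jensen's inequality
$\|\delta_iF_i(\g)\|^2\leqslant\E|\nabla_if_i(J\g)|^2$.
\end{proof}

\subsection{Convergence Analysis}

For $\Phi=W$ or $\Phi=V$, and any $\g^{(0)}\in H$, consider gradient descent:
\begin{equation}\label{eq:gd}
\g^{(k+1)}=\g^{(k)}-\rho\,\delta\Phi(\g^{(k)}).
\end{equation}
The following is the corrected main theorem.

\begin{Theorem}\label{thm:main}
Let $0<\lambda\leqslant2/L_f$ and $0<\rho<2/L$. Suppose that either
\begin{itemize}
\item[(a)] $\Phi=W$ and $G$ is $L$-smooth, or
\item[(b)] $\Phi=V$ and $V$ is $L$-smooth.
\end{itemize}
Put $c=\rho(1-\rho L/2)$. Then $\delta\Phi(\g^{(k)})\to0$, and for every
$K\geqslant0$,
\begin{equation}\label{eq:rate}
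(K+1)\min_{0\leqslant k\leqslant K}\|\delta\Phi(\g^{(k)})\|^2
\leqslant\sum_{k=0}^{K}\|\delta\Phi(\g^{(k)})\|^2
\leqslant\frac{\Phi(\g^{(0)})}{c}.
\end{equation}
\end{Theorem}
\begin{proof}
Each summand of $G$ or $V$ is the decrease of an $L_f$-smooth function under a
gradient step of size $\lambda$. So Lemma~\ref{lem:step} with $t=\lambda$ gives
$\Phi\geqslant0$. Next, $\Phi$ is $L$-smooth, by Lemma~\ref{lem:lift} in
case~(a). So Lemma~\ref{lem:step} with $t=\rho$ gives
\begin{equation}\label{eq:drop}
c\,\|\delta\Phi(\g^{(k)})\|^2\leqslant\Phi(\g^{(k)})-\Phi(\g^{(k+1)}).
\end{equation}
The right sides for $k=0,\dots,K$ add up to at most $\Phi(\g^{(0)})$, which
proves both claims.
\end{proof}

With $L=L_G$ we have $1/c=2L_G/(2\rho L_G-(\rho L_G)^2)$. Thus case~(a) is
inequality~(15) of \citet{dou} for $W$, with the same constant and no added
hypothesis. Case~(b) is the corresponding repair for $V$.

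Neither step size range can be enlarged. For one player with $f_1=x^2/2$ we have
$L_f=1$ and $G=\lambda(1-\lambda/2)x^2$. From a nonzero start, the iterates
diverge if $\lambda>2$. They alternate between $\pm\g^{(0)}$ if $\lambda<2$ and
$\rho=2/L_G$, where $L_G=\lambda(2-\lambda)$.

To reach an SNP, one more hypothesis is needed. The usual one is gradient
domination.

\begin{Theorem}\label{thm:pl}
In Theorem~\ref{thm:main}, suppose also that $\lambda\leqslant1/L_f$ and that
$\|\delta\Phi(\g^{(k)})\|^2\geqslant\mu\,\Phi(\g^{(k)})$ for some $\mu>0$ and all
$k$. Then $\g^{(k)}$ converges geometrically in $H$ to an SNP.
\end{Theorem}
\begin{proof}
We may decrease $\mu$ so that $c\mu<1$. By \eqref{eq:drop},
$\Phi(\g^{(k)})\leqslant(1-c\mu)^k\Phi(\g^{(0)})$ and
$\|\g^{(k+1)}-\g^{(k)}\|^2\leqslant\rho^2\Phi(\g^{(k)})/c$. The step lengths
therefore decay geometrically, and the iterates converge to a zero of $\Phi$.
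This is an SNP by Theorem~\ref{thm:zeros}.
\end{proof}

\section{Examples}

The first two families below satisfy all the hypotheses of \citet{dou}, including
twice differentiability of the costs, and violate their conclusions. The last two
come from the payoffs in their experiments.

\subsection{A Convex Game}

We first show that convergence to an SNP fails, whichever functional is used.

\begin{Theorem}\label{thm:stall}
For every $N$ there is a game with convex, $1$-smooth $C^2$ costs and a unique
SNP, such that the following holds for all $0<\lambda\leqslant1$. The gradient of
$G$ is Lipschitz, $V=W$, and for every $\rho>0$ the iteration \eqref{eq:gd} has
fixed points that are not SNPs.
\end{Theorem}
\begin{proof}
Define $\ell$ by $\ell(0)=\ell'(0)=0$ and $\ell''(x)=\max(1-|x|,0)$. Take $n_i=1$
and $f_i(\x)=\ell(x_i)$. Since $\ell'$ vanishes only at $0$, the only SNP is
$\g=0$, and it is an NE. The players do not interact, so $V=W$. Moreover
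$G(\x)=\sum_i\gamma(x_i)$, where
\[
\gamma(x)=\ell(x)-\ell(x-\lambda\ell'(x)),\qquad
\gamma'(x)=\ell'(x)-\ell'(x-\lambda\ell'(x))\,(1-\lambda\ell''(x)).
\]
Both $\ell'$ and $\ell''$ are bounded and Lipschitz, so $\gamma'$ is Lipschitz.
As $\ell'=1/2$ on $[1,\infty)$, we have $\gamma=\lambda/4$ on $[3/2,\infty)$.
Hence every profile with all $g_i\geqslant2$ has $\delta V=0$, while
$\delta_iF_i=1/2$ for every $i$.
\end{proof}

\subsection{A Two-player Game with a Cycle}

We next show that $W$ cannot be replaced by $V$ in Theorem~\ref{thm:main}(a),
even if the step size is reduced by any fixed factor.

\begin{Theorem}\label{thm:cycle}
For every $\eta>0$ there are a two-player game with costs in $C_c^\infty(\R^2)$,
a radius $0<\lambda\leqslant1/L_f$ for which $G$ is $L_G$-smooth, and a step size
$0<\rho<\eta/L_G$, such that gradient descent on $V$ has an orbit of period two.
On this orbit $\|\delta V\|$ is a positive constant.
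\end{Theorem}
\begin{proof}
Fix $s,b,p\in C_c^\infty(\R)$ as follows: $s(x)=x$ on $[-1,1]$; $b$ is even and
supported in $[-2,2]$, with $b(1)=0$ and $b'(1)=1$; and $p$ is supported in
$[3,5]$, with $p(4)=2$ and $p'(4)=0$. For $0<\epsilon\leqslant1$, let
\[
a(y)=\epsilon\,b(y/\epsilon)+p(y),\qquad f_1(x,y)=s(x)a(y),\qquad f_2=0 .
\]

We first bound $L_G$. By \eqref{eq:G},
\[
\frac{G(x,y)}{\lambda}
=a(y)^2s'(x)\int_0^1s'\big(x-\tau\lambda a(y)s'(x)\big)\,d\tau .
\]
For fixed $\epsilon$, the right side is $C^\infty$ in $(x,y,\lambda)$ and
vanishes for $(x,y)$ outside a fixed compact set. As $\lambda\to0$, its Hessian
in $(x,y)$ thus converges uniformly to that of $a(y)^2s'(x)^2$. The latter
Hessian is bounded independently of $\epsilon$, because
$a(y)^2=\epsilon^2b(y/\epsilon)^2+p(y)^2$. So there is a constant $C$,
independent of $\epsilon$, such that $G$ is $C\lambda$-smooth once $\lambda$ is
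small enough in terms of $\epsilon$. Choose $\epsilon<\eta/C$, and then such a
$\lambda\leqslant\min(1/2,1/L_f)$. Put $L_G=C\lambda$ and
$\rho=\epsilon/\lambda$, so that $\rho L_G<\eta$.

Now we compute $\delta V$. With $m=\E\,a(g_2)$, independence gives
$F_1=m\,\E s(g_1)$ and $\delta_1F_1=m\,s'(g_1)$. Therefore
\[
V(\g)=\E\,\psi(g_1,m),\qquad
\psi(x,m)=m\big[s(x)-s(x-\lambda m s'(x))\big].
\]
For bounded $m$, the first and second derivatives of $\psi$ are bounded, so we
may differentiate under the expectation. Near $(x,m)=(0,1)$ we have
$\psi=\lambda m^2$. At a profile with $g_1=0$ and $m=1$, this yields
$\delta V=(0,\,2\lambda a'(g_2))$.

Let $\g^\pm$ have $g_1=0$, with $g_2=\pm\epsilon$ on one fixed half of the cube
and $g_2=4$ on the other half. Then $m=1$, $a'(\pm\epsilon)=\pm1$ and $a'(4)=0$.
Since $2\rho\lambda=2\epsilon$, one step sends $\g^\pm$ to $\g^\mp$. At both
points, $\|\delta V\|^2=2\lambda^2$.
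\end{proof}

\subsection{Quadratic Games}

For quadratic costs, the printed theorem holds for $V$ itself, provided that
there is an SNP to converge to.

\begin{Theorem}\label{thm:quad}
Suppose that every $f_i$ is a polynomial of degree at most two, and that an SNP
exists. If $0<\lambda\leqslant1/L_f$ and $0<\rho<2/L_G$, then gradient descent on
$V$ converges geometrically in $H$ to an SNP.
\end{Theorem}
\begin{proof}
Let $A_i=\nabla^2_{ii}f_i$ and $q_i(u)=\lambda|u|^2-\frac{\lambda^2}{2}u^TA_iu$,
a positive definite form. Write $\g=\m+\xi$, where $\m$ is constant and each
$\xi_i$ has mean zero. Then $\delta_iF_i(\g)=\nabla_if_i(\m)+A_i\xi_i$, and
expanding the costs gives
\[
G(\x)=\sum_iq_i(\nabla_if_i(\x)),\qquad
V(\g)=\sum_i\E\,q_i(\delta_iF_i(\g))=G(\m)+\sum_i\E\,q_i(A_i\xi_i).
\]
Let $C_i$ be the Hessian of $u\mapsto q_i(A_iu)$. It is the $i$-th diagonal block
of the Hessian of the $i$-th summand of $G$. All the summands are convex, so
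$0\preceq C_i\preceq\nabla^2_{ii}G\preceq L_GI$.

Since $V$ vanishes at an SNP, the mean $\m^*$ of that SNP is a zero, and hence a
minimizer, of $G$. The splitting $\g=\m+\xi$ is orthogonal, so one step of
\eqref{eq:gd} multiplies $\m-\m^*$ by $I-\rho\nabla^2G$ and $\xi_i$ by
$I-\rho C_i$. These are finite symmetric matrices with eigenvalues in $(-1,1]$.
Their powers converge geometrically to the projections onto the kernels of
$\nabla^2G$ and $C_i$. The iterates therefore converge to a zero of $V$, which is
an SNP by Theorem~\ref{thm:zeros}.
\end{proof}

\subsection{Games with Bounded Gradients}

Finally, we give a condition on the costs under which Theorem~\ref{thm:main}(b)
applies. It covers the $\tanh$ payoffs of the general blotto game when actions
are unconstrained.

\begin{Theorem}\label{thm:bounded}
Suppose that every $f_i$ has an $M$-Lipschitz Hessian and satisfies
$|\nabla_if_i|\leqslant B$. If $0<\lambda\leqslant1/L_f$, then $V$ is
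$N(5L_f+\lambda MB)$-smooth.
\end{Theorem}
\begin{proof}
Fix $i$, and let $D$ be the orthogonal projection of $H$ onto $H_i$. The map
$T\g=\g-\lambda D\,\delta F_i(\g)$ is $2$-Lipschitz. By dominated convergence,
the derivative of $\delta F_i$ in the direction $\h$ is
$S(\g)\h=J^*(\nabla^2f_i(J\g)J\h)$. The operator $S(\g)$ is self-adjoint, with
norm at most $L_f$. Hence $V_i=F_i-F_i\circ T$ has the G\^ateaux gradient
\[
\delta F_i(\g)-\delta F_i(T\g)+\lambda S(\g)u(\g),
\qquad u(\g)=D\,\delta F_i(T\g).
\]
The map $u$ is $2L_f$-Lipschitz, and $|Ju(\g)|\leqslant B$ almost everywhere, so
\[
\|S(\g)u(\g)-S(\h)u(\h)\|\leqslant(MB+2L_f^2)\,\|\g-\h\| .
\]
The gradient of $V_i$ is thus Lipschitz with constant
$3L_f+\lambda(MB+2L_f^2)\leqslant5L_f+\lambda MB$. Being continuous, it is a
Fr\'echet gradient. Summing over $i$ proves the claim.
\end{proof}

\end{document}
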